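\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{asm}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of the data misfit bound for Koopman spectral estimation with the Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ensemble transform Kalman filter can estimate Koopman modes and eigenvalues from noisy snapshots. Liu, Liu, Tong and Jiang bounded its time-averaged data misfit by the average size of the observation noise and, for non-autonomous systems, of the parameter drift. We give a short proof of both bounds, with constants no larger than theirs. We write the estimation error as the covariance applied to a dual vector, and follow the inner product of these two vectors by the discrete product rule. The proof needs no auxiliary lemma and never inverts the ensemble covariance, so it also covers rank-deficient ensembles. It closes a gap as well: one of the three matrix lemmas in the original argument fails for a general system noise covariance.
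\end{abstract}

\noindent\textbf{Key words.} Dynamic mode decomposition, Koopman modes, ensemble Kalman filter, data misfit, non-autonomous system

\smallskip
\noindent\textbf{MSC codes.} 37M99, 65C20, 93E11

\section{Introduction}
Dynamic mode decomposition (DMD) \cite{Rowley,Schmid} approximates the spectrum of the Koopman operator from snapshots of a dynamical system. Its output is sensitive to measurement noise, and several authors have turned to filtering as a remedy. Nonomura et al.\ \cite{Nonomura} estimated the DMD matrix with a Kalman filter. Falconer et al.\ \cite{Falconer} tracked the state and the temporal modes with an ensemble Kalman filter. Liu, Liu, Tong and Jiang \cite{LLTJ} proposed EnKF-DMD, which filters the modes, eigenvalues and amplitudes together.

The main theoretical result of \cite{LLTJ} is a deterministic bound on the long term data misfit. It is stated there as Theorem 4.3 for autonomous systems and as Theorem 4.5 for non-autonomous systems. The proof, the only one we know of, expands the Mahalanobis norm of the error and controls the resulting terms with three lemmas. The first puts the covariance update in inverse form, the second bounds a dissipation matrix from below, and the third bounds the product of the gain and the inverse covariance. The third lemma is obtained by squaring a matrix inequality, and it is false in general (Section~\ref{sec:gain}).

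Deterministic estimates for the Kalman filter have a long history. Hassibi and Kailath \cite{HK} bounded the energy of the prediction errors by the energy of the disturbances. Yasini and Pelckmans \cite{YP} and Moroshko and Crammer \cite{MC} obtained related worst-case bounds for drifting targets, and Zhdanov and Kalnishkan \cite{ZK} proved an exact identity for the weighted prediction errors of ridge regression. These results are quadratic in the noise or the data. The bound of \cite{LLTJ} is linear in the noise, which is not assumed bounded, so it does not follow just by quoting them.

In this article, we prove both theorems of \cite{LLTJ} by one scalar computation. If the error is $e=Pu$, with $P$ the ensemble covariance, then assimilating an observation changes each of $e$ and $u$ by a single explicit term. The product rule for $u\tp e$ then displays the misfit with a negative sign, and displays the noise paired with bounded vectors only. The ingredients are classical. The quantity $u\tp e$ is the Lyapunov function used in \cite{LLTJ,YP}, the update of $u$ is that of the information filter \cite{AM}, and pairing the noise with the updated error is familiar from the passivity analysis of recursive least squares \cite{Landau}. Our contribution is to combine them so that the matrix estimates are no longer needed.

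Section~\ref{sec:prelim} recalls the filter, and Section~\ref{sec:result} states the bounds. Section~\ref{sec:examples} gives examples on the hypotheses and on the gap mentioned above. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Koopman parameters and observations}
In EnKF-DMD, a vector $\theta\in\mR^d$ collects finitely many Koopman modes $\phi_j$, eigenvalues $\lambda_j$ and amplitudes $b_j$, with complex entries split into real and imaginary parts. The observation map $h_k:\mR^d\to\mR^D$ stacks time-delayed copies of $\sum_j\lambda_j^kb_j\phi_j$. Its particular form plays no role below. The true parameters $\theta_k^\dagger$ and the data $\widehat y_k$ satisfy
\begin{equation}\label{eq:model}
\theta^\dagger_{k+1}=\theta^\dagger_k+\delta\theta_k,\qquad
\widehat y_k=h_k(\theta_k^\dagger)+\epsilon_k,
\end{equation}
where the drift $\delta\theta_k$ and the noise $\epsilon_k$ are arbitrary vectors. The system is autonomous when $\theta_k^\dagger\equiv\theta^\dagger$.

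\subsection{Review of the ensemble transform Kalman filter}
Consider an ensemble $\{\theta_k^{(i)}\}_{i=1}^N$ with $N\ge2$. Let $\bar\theta_k$ and $\bar y_k$ be the means of $\theta_k^{(i)}$ and $h_k(\theta_k^{(i)})$. Let $P_k$ and $P_k^{y,y}$ be their sample covariances and $P_k^{\theta,y}$ their sample cross covariance, all normalized by $N-1$. Fix $\sigma>0$ and a symmetric matrix $Q\succeq0$. The ensemble transform Kalman filter (ETKF) \cite{Bishop}, in the form analyzed in \cite{LLTJ}, chooses the next ensemble so that
\begin{equation}\label{eq:ETKF}
\bar\theta_{k+1}=\bar\theta_k+K_k(\widehat y_k-\bar y_k),\qquad
P_{k+1}=P_k-K_k(P_k^{\theta,y})\tp+Q,
\end{equation}
where $K_k=P_k^{\theta,y}(P_k^{y,y}+\sigma^2I)^{-1}$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\ran$ for the range. For $A,B\succeq0$ we have $\ker(A+B)=\ker A\cap\ker B$, and hence $\ran(A+B)=\ran A+\ran B$.

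\section{Analysis result}\label{sec:result}
We work under the linearization and boundedness hypotheses of \cite{LLTJ}.

\begin{asm}\label{asm}
There are constants $M,R>0$ and matrices $H_k\in\mR^{D\times d}$ such that, for all $k$ and $i$,
\begin{equation}\label{eq:lin}
h_k(\theta_k^{(i)})=h_k(\theta_k^\dagger)+H_k(\theta_k^{(i)}-\theta_k^\dagger),\qquad
\|H_k\|\le M,\qquad |\theta_k^\dagger|,\ |\theta_k^{(i)}|\le R.
\end{equation}
\end{asm}

Throughout, $\mu:=\sigma^2+2M^2R^2$.

\begin{rem}
Two further conditions are implicit in \cite{LLTJ}. The constant $C_1$ there contains $P_0^{-1}$, and the non-autonomous constant $C_3$ contains $\lambda_{\min}(Q)^{-1}$. We state the second condition explicitly and weaken the first. Section~\ref{sec:need} shows that neither can simply be omitted.
\end{rem}

\subsection{Autonomous system}
\begin{theorem}\label{thm:auto}
Let $\theta_k^\dagger\equiv\theta^\dagger$ and $Q\succeq0$, and let the ETKF \eqref{eq:ETKF} satisfy Assumption~\ref{asm}. Suppose that $\bar\theta_0-\theta^\dagger=P_0u_0$ for some $u_0$, which always holds when $P_0$ is invertible. Then for every $T\ge1$,
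\begin{equation}\label{eq:auto}
\frac1T\sum_{k=0}^{T-1}|\bar y_k-h_k(\theta^\dagger)|^2\le\frac{C_1}T+\frac{C_2}T\sum_{k=0}^{T-1}|\epsilon_k|,
\end{equation}
with $C_1=\mu\,u_0\tp P_0u_0$ and $C_2=4\mu\sigma^{-2}MR$.
\end{theorem}

See Appendix~\ref{app:auto} for the proof. For invertible $P_0$, these are exactly the constants of \cite{LLTJ}. The theorem also applies to ensembles with $N\le d$, whose covariances are all singular. The initial condition then says that $\theta^\dagger$ lies in the affine hull of the initial ensemble.

\subsection{Non-autonomous system}
\begin{theorem}\label{thm:non}
Let $Q\succ0$, and let the ETKF \eqref{eq:ETKF} satisfy Assumption~\ref{asm}. Suppose that $\bar\theta_0-\theta_0^\dagger=P_0u_0$ for some $u_0$. Then for every $T\ge1$,
\begin{equation}\label{eq:non}
\frac1T\sum_{k=0}^{T-1}|\bar y_k-h_k(\theta_k^\dagger)|^2\le\frac{C_1}T+\frac{C_2}T\sum_{k=0}^{T-1}|\epsilon_k|+\frac{C_3}T\sum_{k=0}^{T-1}|\delta\theta_k|,
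\end{equation}
with $C_1,C_2$ as in Theorem~\ref{thm:auto} and $C_3=2\mu R/\lambda_{\min}(Q)$.
\end{theorem}

The proof, in Appendix~\ref{app:non}, changes one step of the autonomous argument. Our $C_3$ is half the constant of \cite{LLTJ}.

These two theorems contain the results of \cite{LLTJ}. The next statement, proved in Appendix~\ref{app:init}, is needed only when $P_0$ is singular.

\begin{proposition}\label{prop}
In both theorems it suffices to assume $\bar\theta_0-\theta_0^\dagger\in\ran(P_0+Q)$, if $C_1$ is replaced by a constant depending only on $\sigma,M,R,Q,P_0$. In particular, no initial condition is needed when $Q\succ0$.
\end{proposition}

\section{Examples}\label{sec:examples}
This section is not used in the proofs. We take $\epsilon_k=0$ and $N=d+1$, so that every positive semidefinite matrix is the covariance of some ensemble. Write $e_k=\bar\theta_k-\theta_k^\dagger$. Whenever $h_k(\theta)=\theta$, the misfit is $|e_k|^2$, and \eqref{eq:ETKF} becomes
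\begin{equation}\label{eq:id}
e_{k+1}=\sigma^2(P_k+\sigma^2I)^{-1}e_k-\delta\theta_k,\qquad
P_{k+1}=\sigma^2P_k(P_k+\sigma^2I)^{-1}+Q.
\end{equation}
Then $|e_{k+1}|\le|e_k|+|\delta\theta_k|$ and $P_{k+1}\preceq\sigma^2I+Q$. Since $\sum_i|\theta_k^{(i)}-\bar\theta_k|^2=(N-1)\tr P_k$, Assumption~\ref{asm} holds in each example below.

\subsection{Necessity of the conditions}\label{sec:need}
Let $h_k(\theta)=\theta$ for all $k$. First take an autonomous system with $e_0\notin\ran(P_0+Q)$. There is a unit vector $a$ with $P_0a=Qa=0$ and $a\tp e_0\ne0$. By \eqref{eq:id}, $P_ka=0$ and $a\tp e_k=a\tp e_0$ for all $k$. The average misfit stays away from zero, so \eqref{eq:auto} fails for every $C_1$.

Next let $Q$ be singular, with $Qa=0$ and $|a|=1$. Take $P_0=\sigma^2I$ and $\bar\theta_0=0$, so that $P_ka=\sigma^2a/(k+1)$. Let $\theta_k^\dagger=0$ for $k<n$ and $\theta_k^\dagger=-a$ for $k\ge n$, where $n\ge1$. Then $e_k=\frac{n+1}{k+1}a$ for $k\ge n$, and $\sum_{k=n}^{2n}|e_k|^2\ge n/4$. The total drift is $1$, and $R$ can be chosen independently of $n$. Hence no constants $C_1,C_3$ give \eqref{eq:non} for all $n$.

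\subsection{The gain estimate in the original proof}\label{sec:gain}
The third lemma in Appendix A.1 of \cite{LLTJ} asserts that $\|K_k\tp P_{k+1}^{-1}\|\le\sigma^{-2}M$. This is true when $Q$ is a multiple of the identity, but not for every $Q\succ0$. Take $d=D=2$ and $\sigma=M=1$. Let $h_0(\theta)=\diag(1,0)\theta$ and $h_k(\theta)=\theta$ for $k\ge1$, with no drift, and set
\[
P_0=\begin{pmatrix}1&0\\0&0.01\end{pmatrix},\qquad
Q=\begin{pmatrix}0.5&0.1\\0.1&0.03\end{pmatrix}\succ0.
\]
Then
\[
K_0=\begin{pmatrix}0.5&0\\0&0\end{pmatrix},\qquad
P_1=\begin{pmatrix}1&0.1\\0.1&0.04\end{pmatrix},\qquad
P_1^{-1}K_0=\begin{pmatrix}2/3&0\\-5/3&0\end{pmatrix},
\]
so $\|K_0\tp P_1^{-1}\|=\sqrt{29}/3>1$. Theorems~\ref{thm:auto} and~\ref{thm:non} show that the conclusions of \cite{LLTJ} hold nevertheless.

\section{Conclusion}
We proved the long term data misfit bounds for EnKF-DMD by tracking the inner product of the error with its dual vector. The assimilation step is an application of the product rule, and the system noise and drift are handled by completing squares. The argument treats singular and invertible covariances alike. The linearization and boundedness of the ensemble remain hypotheses, as they are in \cite{LLTJ}.

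\appendix
\section{Proofs}\label{app}
We fix a step $k$ and omit that index where possible. Set
\[
e=\bar\theta_k-\theta_k^\dagger,\qquad
z=\bar\theta_{k+1}-\theta_k^\dagger,\qquad
r=\bar y_k-h_k(\theta_k^\dagger),\qquad
S=HPH\tp+\sigma^2I.
\]
Thus $e$ and $z$ are the errors before and after the update, and $|r|^2$ is the misfit. As in \cite{LLTJ}, taking means and covariances in \eqref{eq:lin} gives $r=He$ and $K=PH\tp S^{-1}$, so \eqref{eq:ETKF} reads
\[
z=e+K(\epsilon-r),\qquad P_{k+1}=B+Q,\qquad B:=(I-KH)P.
\]
Since $|e|,|z|\le2R$ and $\tr P\le\frac N{N-1}R^2\le2R^2$, we have
\begin{equation}\label{eq:bounds}
|r|,\ |Hz|\le2MR,\qquad \sigma^2I\preceq S\preceq\mu I.
\end{equation}
Finally, $PH\tp=KS$ yields two textbook formulas, the second being the Joseph form:
\begin{align}
BH\tp&=KS-K(S-\sigma^2I)=\sigma^2K,\label{eq:gain}\\
B&=B(I-KH)\tp+BH\tp K\tp=(I-KH)P(I-KH)\tp+\sigma^2KK\tp\succeq0.\label{eq:psd}
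\end{align}

\subsection{Proof for autonomous system}\label{app:auto}
\begin{proof}[Proof of Theorem~\ref{thm:auto}]
Suppose that $e=Pu$, as holds at $k=0$, and put $v=u+\sigma^{-2}H\tp\epsilon$. By \eqref{eq:gain}, $Bv=(I-KH)e+K\epsilon=z$. The product rule, together with $u\tp K=r\tp S^{-1}$ and \eqref{eq:bounds}, gives
\begin{equation}\label{eq:key}
\begin{aligned}
v\tp z-u\tp e&=u\tp(z-e)+(v-u)\tp z\\
&=r\tp S^{-1}(\epsilon-r)+\sigma^{-2}\epsilon\tp Hz\\
&\le-\mu^{-1}|r|^2+4\sigma^{-2}MR\,|\epsilon|.
\end{aligned}
\end{equation}
Now $e_{k+1}=z=Bv$ lies in $\ran(B+Q)$, so $e_{k+1}=P_{k+1}u_{k+1}$ for some $u_{k+1}$, and the induction continues. Since $B,Q\succeq0$, completing the square gives
\begin{equation}\label{eq:square}
u_{k+1}\tp e_{k+1}=2u_{k+1}\tp Bv-u_{k+1}\tp(B+Q)u_{k+1}\le v\tp Bv=v\tp z.
\end{equation}
Therefore
\[
|r_k|^2\le\mu\,(u_k\tp e_k-u_{k+1}\tp e_{k+1})+C_2|\epsilon_k|.
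\]
Summing over $k<T$ and using $u_T\tp e_T=u_T\tp P_Tu_T\ge0$ proves \eqref{eq:auto}.
\end{proof}

\begin{rem}
Substituting $Hz=\epsilon-\sigma^2S^{-1}(\epsilon-r)$ turns the second line of \eqref{eq:key} into $\sigma^{-2}|\epsilon|^2-(\epsilon-r)\tp S^{-1}(\epsilon-r)$. This is the classical energy balance of least squares; compare \cite[eq.~(21)]{YP}. The form in \eqref{eq:key} is the one that gives a bound linear in $\epsilon$.
\end{rem}

\subsection{Proof for non-autonomous system}\label{app:non}
\begin{proof}[Proof of Theorem~\ref{thm:non}]
The derivation of $z=Bv$ and \eqref{eq:key} did not use autonomy. Now $e_{k+1}=z-\delta\theta_k=Bv-Qw$, where $w=Q^{-1}\delta\theta_k$. Again $e_{k+1}=(B+Q)u_{k+1}$ for some $u_{k+1}$, and completing two squares replaces \eqref{eq:square} by
\[
u_{k+1}\tp e_{k+1}=2u_{k+1}\tp(Bv-Qw)-u_{k+1}\tp(B+Q)u_{k+1}\le v\tp z+w\tp Qw.
\]
Since $|\delta\theta_k|\le2R$, we have $\mu\,w\tp Qw\le C_3|\delta\theta_k|$. Summing as before proves \eqref{eq:non}.
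\end{proof}

\subsection{Proof for degenerate initialization}\label{app:init}
\begin{proof}[Proof of Proposition~\ref{prop}]
Let $V=\ran(P_0+Q)$. If $V=\{0\}$, then $e_0=0$ and there is nothing to add. Otherwise let $\lambda$ be the smallest positive eigenvalue of $P_0+Q$, and put $\kappa=1+\mu\sigma^{-2}$. By \eqref{eq:bounds} and \eqref{eq:psd},
\[
B_0\preceq P_0=B_0+K_0S_0K_0\tp\preceq\kappa B_0,
\qquad\text{so}\qquad
\kappa^{-1}(P_0+Q)\preceq P_1\preceq P_0+Q.
\]
Hence $\ran P_1=V$, and the positive eigenvalues of $P_1$ are at least $\lambda/\kappa$. Each term of $e_1=e_0+K_0(\epsilon_0-r_0)-\delta\theta_0$ lies in $V$, because $\ran K_0\subset\ran P_0$ and either $\delta\theta_0=0$ or $Q\succ0$. So $e_1=P_1u_1$ with $u_1\tp e_1\le4\kappa R^2/\lambda$. Starting the preceding proofs at $k=1$ and using $|r_0|\le2MR$ gives both bounds with $C_1=4R^2(M^2+\mu\kappa/\lambda)$.
\end{proof}

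\end{document}
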